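# On the joint concentration function of Gaussian polynomials: diffuse decompositions have Ackermann size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lévy concentration function of a Gaussian quadratic form is governed by a few leading eigendirections and a well-spread remainder. In degree $d$, the counterpart of this fact is Kane's structure theorem. It says that every Gaussian polynomial is within $O(\varepsilon^N)$ of $h(q_1,\dots,q_m)$, where $m$ depends only on $d,c,N$ and
$$\sup_{a\in\mathbb R^m}\mathbb P\big(\max_i|q_i-a_i|\le\varepsilon\big)\le\varepsilon^{m-c}.$$
Kane's proof gives an Ackermann-type bound on $m$, and he conjectured that a polynomial in $dN/c$ suffices. We disprove this conjecture and show that Ackermann growth is necessary. For $c<1/2$, the optimal $m$ is of order $N/c$ for quadratic forms. For cubics it is at least a tower of twos of height proportional to $N/c$. In degree $d\ge3$ it is at least the $d$-th Ackermann function of a constant multiple of $N/(cd^2)$. The examples are explicit, and they admit no such decomposition smaller than their full list of coordinates. We also obtain Ackermann lower bounds for decomposing several statistics at once, and for the small subalgebras of Ananyan and Hochster.

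## 1 Introduction

Given a standard Gaussian vector $Z=(Z_1,\dots,Z_n)$ and a polynomial $p$ of degree $d$, consider the Lévy concentration function
$$Q_{p(Z)}(\varepsilon)=\sup_{a\in\mathbb R}\mathbb P\big(a<p(Z)\le a+\varepsilon\big).$$
Variables of this kind approximate $U$-statistics of order $d$ (Rubin and Vitale, 1980). Their concentration function measures the loss in passing from smooth test functions to the Kolmogorov distance. For unit variance, Carbery and Wright (2001) bound it by $O_d(\varepsilon^{1/d})$. This is sharp for $Z_1^d$ but far from sharp for many other polynomials, so one wants estimates that adapt to the structure of $p$.

For $d=2$, the structure comes from diagonalization. Up to an additive constant and a rotation,
$$p(Z)=\sum_k\big[\lambda_k(Z_k^2-1)+\mu_kZ_k\big].$$
Choudhary and Kuchibhotla (2026) give adaptive bounds for such sums and propose extending them to higher order. In their hardest case the first eigenvalue dominates, so they separate it and examine the rest. If the spectrum decays geometrically, the rest is again dominated by one eigenvalue, and the separation can be repeated. Each repetition costs one more coordinate.

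To see what changes in higher degree, suppose that $Z_1,\dots,Z_r$ have been separated and the remainder is
$$Z_1f_1+\dots+Z_rf_r,$$
where the $f_i$ are polynomials in new variables. On its own, this remainder may be nearly Gaussian. Jointly with $Z_1,\dots,Z_r$ it is badly concentrated, because it is small whenever they are. To remove this defect one must also separate $f_1,\dots,f_r$. These have lower degree, but there are $r$ of them, and the same problem can occur among them.

Kane (2017) proved that such a process can always be completed, to any polynomial accuracy, with a bounded number of polynomials. His bound is of Ackermann type, and he conjectured that the truth is polynomial. We show that the Ackermann growth cannot be avoided. In particular, the quadratic case is exceptional: the size jumps from linear to at least tower type between degrees two and three.

### 1.1 Organization

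**Section 2** states Kane's theorem and reviews related work. **Section 3** fixes notation and defines the examples. **Section 4** contains the main results. **Section 5** outlines the argument and states the lemmas. **Section 6** gives two applications. **Section 7** proves the main theorem, and **Section 8** lists open questions. The appendix proves the lemmas and treats the quadratic case.

## 2 Decompositions of Gaussian polynomials

### 2.1 Diffuse decompositions and the concentration function

Write $\|f\|_2=(\mathbb Ef(Z)^2)^{1/2}$. A *decomposition of degree $d$ and size $m$* on $\mathbb R^n$ is a pair $(h,q)$ with the following properties.

- The entries of $q=(q_1,\dots,q_m)$ are nonconstant polynomials on $\mathbb R^n$ of degree at most $d$.
- The function $h$ is a polynomial on $\mathbb R^m$, and each of its monomials $\prod u_i^{\alpha_i}$ satisfies $\sum\alpha_i\deg q_i\le d$.

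The coefficients of $h$ are unrestricted. The decomposition is *$(\varepsilon,K)$-diffuse* if $\|q_i\|_2\le1$ for all $i$ and
$$\sup_{a\in\mathbb R^m}\mathbb P\big(\max_i|q_i(Z)-a_i|\le\varepsilon\big)\le K\varepsilon^m.\tag{1}$$
Under (1), the probability that $q(Z)$ lies in a union of grid cubes of side $\varepsilon$ is at most $K$ times the volume of that union. Bounding the concentration function of $h(q(Z))$ then becomes a volume computation in $\mathbb R^m$, whatever the value of $n$.

Let $M_d(c,N)$ be the least $M$ for which there are $C,\varepsilon_0>0$ with the following property. For every $\varepsilon<\varepsilon_0$, every $n$, and every polynomial $p$ of degree at most $d$ on $\mathbb R^n$, some $(\varepsilon,C\varepsilon^{-c})$-diffuse decomposition of degree $d$ and size at most $M$ satisfies
$$\|p-h(q)\|_2\le C\varepsilon^N\|p\|_2.$$

Theorem 1 of Kane (2017) shows that $M_d(c,N)<\infty$. In the remark following it (see the arXiv version), Kane states that his proof gives $A(d+O(1),N/c)$, where $A$ is the Ackermann function. He also states there his belief that a polynomial in $dN/c$ is enough.

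### 2.2 Literature Review

For quadratic forms, spectral bounds on the density or the concentration function appear in Götze et al. (2019), Bobkov et al. (2020), and Choudhary and Kuchibhotla (2026). In higher degree, Herry et al. (2024) obtain smooth densities for elements of a Wiener chaos that are close to Gaussian. Other regularity lemmas for Gaussian polynomials are given by De and Servedio (2014) and Jones (2026).

Kane's theorem is a continuous analogue of the polynomial regularity lemmas of Green and Tao (2009) and Kaufman and Lovett (2008). The small subalgebra theorem of Ananyan and Hochster (2020) is an algebraic relative. All these arguments repeatedly replace one polynomial by many of lower degree, and our examples are designed to force each replacement. Lampert and Ziegler (2024) obtain polynomial bounds for a different kind of regularization, which uses ideals in place of subalgebras.

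For graphs and hypergraphs, Gowers (1997) and Moshkovitz and Shapira (2019) proved that the tower and Ackermann bounds in the regularity lemmas are necessary. We do not use their constructions. We know of no earlier superpolynomial lower bound for $M_d$.

## 3 Notation

Define integers $n_k(t)$, for $k,t\ge1$, by $n_1(t)=t$ and
$$n_k(1)=1,\qquad n_k(t+1)=n_k(t)+n_{k-1}(n_k(t))\qquad(k\ge2).$$
Thus $n_2(t)=2^{t-1}$, and $n_3$ begins $1,\,2,\,4,\,12,\,2060,\,2060+2^{2059}$.

The Ackermann functions are $A_2(t)=2^t$ and, for $k\ge3$, $A_k(1)=2$ and $A_k(t+1)=A_{k-1}(A_k(t))$. In particular, $A_3(t)$ is a tower of $t$ twos.

Define homogeneous polynomials $F^k_t$ of degree $k$ in $x_1,\dots,x_{n_k(t)}$ by $F^1_t=x_t$ and, for $k\ge2$,
$$F^k_1=x_1^k,\qquad F^k_{t+1}=\sum_{i=1}^{r}x_i\,F^{k-1}_i(x_{r+1},x_{r+2},\dots),\quad\text{where } r=n_k(t).\tag{2}$$
The first quadratic examples are $x_1^2$, $x_1x_2$ and $x_1x_3+x_2x_4$. The first cubic examples are $x_1^3$, $x_1x_2^2$ and $x_1x_3^2+x_2x_3x_4$.

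The lower bounds are proved along a sequence $\varepsilon\to0$, with
$$0<c<1/2,\qquad K=\varepsilon^{-c}.$$
Polynomials and points may depend on $\varepsilon$. Dimensions, degree bounds and the lengths of tuples are fixed, and the constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on them. We write $\|f\|$ for the largest absolute coefficient of a polynomial $f$, and $f=O(\eta)$ means $\|f\|=O(\eta)$. The derivative in direction $v$ is $\partial_v$.

## 4 The Main Estimate and its Properties

**Theorem 1 (Polynomials with no smaller decomposition).** *Let $d\ge3$ and $0<c<1/2$, and suppose that*
$$s:=\Big\lfloor\frac{N}{2d(d+2)c}\Big\rfloor\ge1.$$
*Put $n=n_d(s)$ and $\delta=\varepsilon^{2d(d+2)c}$, and define on $\mathbb R^n$*
$$p=\sum_{t=1}^s\delta^{t-1}F^d_t.$$
*Fix $C>0$. For all sufficiently small $\varepsilon$, every $(\varepsilon,C\varepsilon^{-c})$-diffuse decomposition $(h,q)$ of degree $d$ with $\|p-h(q)\|_2\le C\varepsilon^N$ has size at least $n$. Consequently $M_d(c,N)\ge n_d(s)$.*

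The coordinates $q=(x_1,\dots,x_n)$, with $h=p$, form an $(\varepsilon,1)$-diffuse decomposition. So for this polynomial the trivial decomposition has optimal size.

**Theorem 2 (Growth in each degree).** *Let $0<c<1/2$ and $N>0$.*

*(a) In degree two, $\lfloor N/(16c)\rfloor\le M_2(c,N)\le 4N/c+3$.*

*(b) If $d\ge3$ and the integer $s$ of Theorem 1 is at least $3$, then $M_d(c,N)\ge A_d(s-2)$.*

Theorem 1 is proved in Section 7, and Theorem 2 in Section S.3.

**Comparison with the bound of Kane (2017).** Part (b) refutes the conjectured polynomial bound in every fixed degree $d\ge3$. It also matches Kane's stated upper bound up to an additive constant in the level of the Ackermann hierarchy.

The effect appears at modest parameters: Theorem 1 gives $M_3(0.01,2)>2^{2059}$. Taking $c=1/4$ and $N=d(d+2)^2$ gives $M_d(c,N)\ge A_d(d)$. Hence no primitive recursive function of $(d,N)$ bounds $M_d(1/4,N)$.

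### 4.1 Behavior at the Boundaries

Some restriction on $c$ is needed. If $c\ge1-1/d$, the Carbery–Wright inequality shows that the standardized polynomial is itself diffuse, so $M_d(c,N)\le1$. For $d=2$, the threshold $1/2$ is therefore exact.

The assumption $d\ge3$ is also needed, by Theorem 2(a). In a quadratic form, a small cross term $\sum x_iy_i$ can be absorbed into the earlier terms by completing the square. In higher degree, the gradient of the earlier terms vanishes to second order where $x_1=\dots=x_r=0$, and this absorption is impossible.

## 5 Sketch of the Proof

We show that the *linear* members of any diffuse decomposition must approximately span more and more of the coordinates.

A tuple $q=(q_1,\dots,q_m)$ on $\mathbb R^n$, with fixed integer weights $w_i\ge\max(1,\deg q_i)$, is *admissible* if $q_i=O(1)$ and, for every fixed $R$,
$$\sup_{a}\operatorname{vol}\{x\in[-R,R]^n:|q(x)-a|_\infty\le\varepsilon\}=O(K\varepsilon^m).\tag{3}$$
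The empty tuple is allowed. By covering, (3) remains true if the radius $\varepsilon$ is replaced by $O(\varepsilon)$.

Let $\mathcal A_k(q)$ be the span of the products $\prod q_i^{\alpha_i}$ with $\sum\alpha_iw_i\le k$. Thus $\mathcal A_1(q)$ is spanned by $1$ and the members of weight one. Put
$$\mathcal N(q)=\{v:\partial_vg=0\text{ for all }g\in\mathcal A_1(q)\},\qquad\tau_i=\sup\{|v_i|:v\in\mathcal N(q),\ |v|\le1\}.$$
By linear duality, $x_i\in\mathcal A_1(q)+O(\eta)$ if and only if $\tau_i=O(\eta)$. We say that $q$ *captures* $x_i$ if $\tau_i=o(1/K)$. If $q$ captures $r$ coordinates, then it has at least $r$ members of weight one.

The first lemma is combinatorial. Call a set of monomials of degree $k$ *separated* if no two of them have a common divisor of degree $k-1$.

**Lemma 1.** *For $k\ge2$, the polynomial $F^k_t$ is the sum of a separated set of monomials, and it involves all of $x_1,\dots,x_{n_k(t)}$. For $k\ge3$, the monomials of $F^k_1,F^k_2,\dots$ taken together are distinct and separated.*

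*If a homogeneous polynomial $F$ has separated monomials, and $x_i$ divides one with coefficient $a$, then $|av_i|\le\|\partial_vF\|$ for every $v$.*

Next, admissibility survives restriction to a subspace on which the captured coordinates almost vanish.

**Lemma 2 (Slicing).** *Let $q$ be admissible and capture $x_1,\dots,x_r$. Write $y=(x_{r+1},\dots,x_n)$. There are linear functions $\psi_i(y)=O(\tau_i)$, $i\le r$, and a subtuple $q'$ of length $m-r$ with the following properties.*

*(a) If $\ell_i=x_i-\psi_i(y)$ is given weight one, then $\mathcal A_k(\ell,q')=\mathcal A_k(q)$ for all $k$.*

*(b) The tuple $\tilde q(y)=q'(\psi(y),y)$, with the weights of $q'$, is admissible.*

*(c) Every coordinate captured by $\tilde q$ is captured by $q$.*

On this subspace we can recover the factors $f_i$ from $\sum x_if_i$.

**Lemma 3 (Extraction).** *In the setting of Lemma 2, suppose that $G\in\mathcal A_k(q)+O(\eta)$ and $G(\psi(y),y)=O(\eta)$. Then, for $i\le r$,*
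$$(\partial_{x_i}G)(\psi(y),y)\in\mathcal A_{k-1}(\tilde q)+O(K^{2k}\eta).$$

Each extraction loses a power of $K$, and the number of extractions is of Ackermann size. The main difficulty is to keep these losses from accumulating. The next lemma does this: once coordinates are captured, their accuracy can be restored from the original approximation. It also provides the first captured coordinate.

**Lemma 4 (Restoring accuracy).** *Let $q$ be admissible. Let $F$ be homogeneous of degree $k$ in $x_1,\dots,x_r$, with $F\in\mathcal A_k(q)+O(\eta)$. Assume one of the following:*

*(i) $q$ captures $x_1,\dots,x_r$;*

*(ii) $r=1$, $F=x_1^k$ and $\eta=o(K^{-2})$.*

*Then $\partial_vF=O(K^{2k}\eta)$, uniformly over $v\in\mathcal N(q)$ with $|v|\le1$.*

With this lemma, losses accumulate only along the depth of the recursion, which is at most $d$. This gives the following statement, in which the required accuracy does not depend on $s$.

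**Proposition 5.** *Let $k,s\ge1$ and $b_k=2k^2+2k-3$. Let $q$ be admissible on $\mathbb R^n$, where $n\ge n_k(s)$. Suppose that*
$$F^k_1,\dots,F^k_s\in\mathcal A_k(q)+O(\eta),\qquad\eta=o(K^{-b_k}).$$
*Then $q$ captures $x_1,\dots,x_{n_k(s)}$.*

The lemmas are proved in Section S.2, and the proposition in Section 7. Theorem 1 then follows by packing the $s$ polynomials into one, using geometrically decreasing coefficients.

## 6 Applications

### 6.1 Several Statistics at Once

For a vector of statistics, one would like a single diffuse tuple that represents every component. Here large size is forced even when $c$ and $N$ are fixed.

**Corollary 6.** *Let $d\ge2$, $s\ge1$, $0<c<1/2$, $N>b_dc$ and $C>0$. The following holds for all sufficiently small $\varepsilon$. Suppose that $(h_1,q),\dots,(h_s,q)$ are $(\varepsilon,C\varepsilon^{-c})$-diffuse decompositions of degree $d$ on $\mathbb R^{n_d(s)}$, with $\|F^d_t-h_t(q)\|_2\le C\varepsilon^N$ for $t\le s$. Then $q$ has at least $n_d(s)$ members.*

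*Proof.* A sequence of counterexamples gives an admissible tuple of length less than $n_d(s)$, as in Step 1 of Section 7. Since $\varepsilon^N=o(K^{-b_d})$, this contradicts Proposition 5. ∎

In particular, $s$ Gaussian quadratic forms can require $2^{s-1}$ polynomials, although each one separately needs at most $4N/c+3$.

### 6.2 Small Subalgebras

Ananyan and Hochster (2020) prove the following over an algebraically closed field. Any $s$ forms of degree at most $d$ lie in the algebra generated by a homogeneous regular sequence whose length is bounded in terms of $s$ and $d$. The sequence can be chosen to generate a prime ideal. Our argument, without its error terms, shows that the bound in this version is at least $n_d(s)$.

**Proposition 7.** *Let $\mathbb F$ be a field. Let $q_1,\dots,q_m\in\mathbb F[x_1,\dots,x_n]$ be a regular sequence of forms of positive degree that generates a radical ideal. If $F^d_1,\dots,F^d_s\in\mathbb F[q]$, then $x_1,\dots,x_{n_d(s)}$ lie in the span of the linear $q_i$. In particular, $m\ge n_d(s)$.*

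*Proof.* We induct on $d$. The case $d=1$ follows from the grading. Let $d\ge2$. Since $x_1^d$ lies in the radical ideal $(q)$, so does $x_1$. By the grading, $x_1$ is in the span of the linear $q_i$.

Suppose this span contains $x_1,\dots,x_r$, where $r=n_d(t)$ and $t<s$. After a change of basis among the linear members, $q=(x_1,\dots,x_r,q')$. Then $\tilde q(y)=q'(0,y)$ is a regular sequence with the same reduced quotient ring. In particular, it is algebraically independent.

Write $F^d_{t+1}=h(x_1,\dots,x_r,q')$. Setting $x_1=\dots=x_r=0$ gives $h(0,\tilde q)=0$, so $h(0,\cdot)=0$. Differentiating in $x_i$ on the same subspace now gives
$$F^{d-1}_i(y)=(\partial_ih)(0,\tilde q)\in\mathbb F[\tilde q],\qquad i\le r.$$
By the induction on $d$, the next $n_{d-1}(r)$ coordinates lie in the span of the linear $\tilde q_j$, and hence in that of the linear $q_j$. This takes us from $t$ to $t+1$. ∎

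## 7 Proof of Theorem 1

**1. Reduction to admissible tuples.** Suppose the theorem fails along a sequence $\varepsilon\to0$. Passing to a subsequence, we may fix the size $m<n$ and the weights $w_i=\deg q_i$.

All norms on polynomials of degree at most $d$ on $\mathbb R^n$ are equivalent, so $q_i=O(1)$. The Gaussian density is bounded below on each fixed cube, so (1) gives (3). Thus $q$ is admissible.

Put $p_t=\sum_{j\le t}\delta^{j-1}F^d_j$. Since $\varepsilon^N\le\delta^s$,
$$p_t\in\mathcal A_d(q)+O(\delta^t),\qquad1\le t\le s.\tag{4}$$
We will show that $q$ captures all $n$ coordinates.

**2. Proof of Proposition 5.** We induct on $k$, for all $s$ and all admissible tuples. For $k=1$ we have $b_1=1$, and the hypothesis is the conclusion.

Let $k\ge2$, and note that $b_k=b_{k-1}+4k\ge4k+1$. Lemma 4(ii) gives $\tau_1=O(K^{2k}\eta)=o(1/K)$, so $x_1$ is captured.

Suppose that $x_1,\dots,x_r$ are captured, where $r=n_k(t)$ and $t<s$. Apply Lemma 4(i) to $F^k_t$, and then Lemma 1. This gives $\tau_i=O(K^{2k}\eta)$ for all $i\le r$, with an exponent independent of $t$.

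Take $\psi$ and $\tilde q$ from Lemma 2. By (2),
$$F^k_{t+1}(\psi(y),y)=O(K^{2k}\eta),\qquad\partial_{x_i}F^k_{t+1}=F^{k-1}_i(y)\quad(i\le r).$$
Lemma 3 therefore yields
$$F^{k-1}_1(y),\dots,F^{k-1}_r(y)\in\mathcal A_{k-1}(\tilde q)+O(K^{4k}\eta).$$
The error is $o(K^{-b_{k-1}})$. By the induction on $k$, the tuple $\tilde q$ captures the first $n_{k-1}(r)$ coordinates of $y$. By Lemma 2(c), $q$ captures $x_1,\dots,x_{n_k(t+1)}$. Induction on $t$ completes the proof of the proposition.

**3. The first coordinate.** Return to the tuple of Step 1, and recall that $\delta=K^{-2d(d+2)}$. By (4) with $t=1$ and Lemma 4(ii), $\tau_1=O(K^{2d}\delta)$. So $x_1$ is captured.

**4. The accuracy of the captured coordinates.** Suppose that $x_1,\dots,x_r$ are captured, where $r=n_d(t)$ and $t<s$. By (4) and Lemma 4(i),
$$\partial_vp_t=O(K^{2d}\delta^t)\qquad(v\in\mathcal N(q),\ |v|\le1).$$
The monomials of $p_t$ are separated, since $d\ge3$. If $j\le t$ and $i\le n_d(j)$, then $x_i$ divides one of them with coefficient $\delta^{j-1}$. Lemma 1 gives
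$$\tau_i=O(K^{2d}\delta^{t-j+1})\qquad(j\le t,\ i\le n_d(j)).\tag{5}$$

Take $\psi$ and $\tilde q$ from Lemma 2, so that $\psi_i$ also satisfies (5). Both $F^d_j$ and its first derivatives are homogeneous of degree at least two in $x_1,\dots,x_{n_d(j)}$. Hence $\delta^{j-1}F^d_j$ and its gradient, evaluated at $\psi(y)$, are
$$O\big(\delta^{j-1}K^{4d}\delta^{2(t-j+1)}\big)=O(K^{4d}\delta^{t+1}).$$
Summing over $j\le t$, we obtain
$$p_t(\psi(y))=O(K^{4d}\delta^{t+1}),\qquad(\nabla p_t)(\psi(y))=O(K^{4d}\delta^{t+1}).\tag{6}$$

**5. Capturing the next block.** Set
$$G=\delta^{-t}p_{t+1}=\delta^{-t}p_t+\sum_{i\le r}x_iF^{d-1}_i(y).$$
By (4), $G\in\mathcal A_d(q)+O(\delta)$. By (5) and (6), for $i\le r$,
$$G(\psi(y),y)=O(K^{4d}\delta),\qquad(\partial_{x_i}G)(\psi(y),y)=F^{d-1}_i(y)+O(K^{4d}\delta).$$
Lemma 3, with $\eta=K^{4d}\delta$, gives
$$F^{d-1}_1(y),\dots,F^{d-1}_r(y)\in\mathcal A_{d-1}(\tilde q)+O(K^{6d}\delta).$$
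Now $K^{6d}\delta=K^{-b_{d-1}-3}$, so Proposition 5 applies to $\tilde q$. Together with Lemma 2(c), it shows that $q$ captures the first $r+n_{d-1}(r)=n_d(t+1)$ coordinates.

**6. Conclusion.** By induction on $t$, all $n=n_d(s)$ coordinates are captured. This contradicts $m<n$. Finally, $\|p\|_2$ stays bounded as $\varepsilon\to0$, so $M_d(c,N)\ge n$. ∎

## 8 Conclusion and Future Work

We have shown that diffuse decompositions have linear size for Gaussian quadratic forms, and that their size climbs the Ackermann hierarchy with the degree. Three questions remain.

1. **Exceptional events.** The proof uses (1) near subspaces of very large codimension. It does not rule out polynomial size, for fixed $d$, if (1) is required only outside an event of probability $\varepsilon^N$. Theorem 1 shows that some relaxation is needed before this method can give bounds of moderate size for higher-order $U$-statistics.

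2. **Intermediate tolerance.** For $d\ge3$, we have not determined the growth of $M_d(c,N)$ when $1/2\le c<1-1/d$.

3. **The degree condition.** We use the weighted degree condition on $h$ from Kane's definition. It would be interesting to know whether Theorem 1 holds without it.

# Appendix

## S.1 Jacobians of Admissible Tuples

The first estimate is a weak form of the quantitative Sard theorem of Yomdin (1983). We include a proof.

**Lemma 8.** *Let $m\ge1$, and let $\Phi:\mathbb R^n\to\mathbb R^m$ be a polynomial map with $\Phi=O(1)$. Suppose that all $m\times m$ minors of $D\Phi$ have absolute value at most $J$ on $[-1,1]^n$. Then there is a cube $B\subset[-1,1]^n$ of side $\gtrsim1$ such that $\Phi(B)$ is covered by $O((J+\varepsilon)\varepsilon^{-m})$ cubes of side $\varepsilon$.*

*Proof.* Let $r$ be the maximal rank of $D\Phi$. If $r=0$, the map is constant. Otherwise, choose an $r\times r$ minor $\Delta$ with $\|\Delta\|$ largest, and relabel so that it uses the first $r$ columns.

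On $[-1,1]^n$, the supremum of $|\Delta|$ is $\gtrsim\|\Delta\|$ and its Lipschitz constant is $O(\|\Delta\|)$. So $|\Delta|\gtrsim\|\Delta\|$ on some subcube $B'$ of side $\gtrsim1$. By Cramer's rule, $\ker D\Phi$ contains on $B'$ the smooth vector fields
$$e_j+\sum_{i\le r}\beta_{ij}(x)e_i,\qquad j>r,$$
with the $\beta_{ij}$ uniformly bounded.

Let $S$ be the central section of $B'$ parallel to the first $r$ axes. Let $B$ be concentric with $B'$ and smaller by a sufficiently large constant factor. Following the vector fields one at a time joins each point of $B$ to $S$ inside $B'$, without changing $\Phi$. Thus $\Phi(B)\subset\Phi(S)$.

If $r<m$, the set $\Phi(S)$ is covered by $O(\varepsilon^{-r})$ cubes, which suffices. If $r=m$, then $\Phi|_S$ is a local diffeomorphism and $\operatorname{vol}\Phi(S)=O(J)$. A grid cube meeting $\Phi(S)$ either lies inside it or meets $\partial\Phi(S)\subset\Phi(\partial S)$. There are $O(J\varepsilon^{-m})$ cubes of the first kind and $O(\varepsilon^{1-m})$ of the second. ∎

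Call a point $z=O(1)$ *regular* for a tuple $q=O(1)$ if some $m\times m$ minor of $Dq(z)$ has absolute value $\gtrsim1/K$. Every bounded point is regular for the empty tuple.

Every admissible tuple has a regular point. Indeed, Lemma 8 and (3) give $1\lesssim K(J+\varepsilon)$, and $K\varepsilon\to0$.

**Lemma 9.** *Let $z$ be regular for $q=O(1)$, and let $h$ be a polynomial. Suppose that all derivatives of $h\circ q$ of order at most $j$ at $z$, including order zero, are $O(\eta)$. Then all derivatives of $h$ of order at most $j$ at $q(z)$ are $O(K^{2j}\eta)$.*

*In particular, if $q$ is admissible and $\deg h\le k$, then*
$$\|h\|=O\big(K^{2k}\|h\circ q\|\big).\tag{7}$$

*Proof.* By Cramer's rule, $Dq(z)$ has a right inverse $T$ of norm $O(K)$. Set
$$g(u)=K^2\big(q(z+K^{-2}Tu)-q(z)\big),\qquad H(u)=h\big(q(z)+K^{-2}u\big).$$
The linear part of $g$ is the identity. Its coefficients of degree $i\ge2$ are $O(K^{2-i})=O(1)$.

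Since $H(g(u))=(h\circ q)(z+K^{-2}Tu)$, the coefficients of $H\circ g$ of degree at most $j$ are $O(\eta)$. The degree-$i$ part of $H\circ g$ equals that of $H$, plus a bounded linear function of the lower-degree coefficients of $H$. By induction on $i$, the coefficients of $H$ of degree at most $j$ are $O(\eta)$. Undoing the scaling proves the first claim.

For (7), take $j=k$ at a regular point and use $q(z)=O(1)$. ∎

## S.2 Proofs of Lemmas 1–4

**Proof of Lemma 1.** We prove three statements by induction on $k$:

- each $F^k_t$ is the sum of a nonempty separated set of monomials;
- different $F^k_t$ share no monomial;
- $F^k_1,\dots,F^k_t$ together involve all of $x_1,\dots,x_{n_k(t)}$.

They are clear for $k=1$. Let $k\ge2$, and consider two distinct monomials $x_i\alpha$ and $x_j\alpha'$ of $F^k_{t+1}$, as in (2). Suppose they have a common divisor of degree $k-1$. If $i\ne j$, then $\alpha=\alpha'$ occurs in both $F^{k-1}_i$ and $F^{k-1}_j$. If $i=j$, then two monomials of $F^{k-1}_i$ have a common divisor of degree $k-2$. Both cases contradict the induction hypothesis.

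A monomial of $F^k_{t+1}$ has degree one in $x_1,\dots,x_{n_k(t)}$. Its greatest common divisor with a monomial of $F^k_j$, $j\le t$, therefore has degree at most one. So the two monomials are distinct if $k\ge2$, and separated if $k\ge3$. Formula (2) and the third statement for $k-1$ show that $F^k_{t+1}$ alone involves all $n_k(t+1)$ variables.

Finally, if $F$ has separated monomials, then no two terms combine in the expansion of $\sum_iv_i\partial_{x_i}F$. This gives the last assertion. ∎

**Proof of Lemma 2.** For $i\le r$, choose a linear form $g_i(x)=O(\tau_i)$ with $x_i-g_i(x)\in\mathcal A_1(q)$. Since $\tau_i\to0$, the common zero set of these $r$ forms is a graph $(x_1,\dots,x_r)=\psi(y)$ with $\psi=O(1)$. Then $\psi_i(y)=g_i(\psi(y),y)=O(\tau_i)$. Each $\ell_i$ is a linear form vanishing on the graph, so it is a combination of the forms $x_j-g_j$ and belongs to $\mathcal A_1(q)$.

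Up to additive constants, $\ell$ is obtained from the weight-one members of $q$ by a matrix of rank $r$. Choose $r$ columns whose determinant has the largest absolute value. Let $q''$ be the corresponding members of $q$, and let $q'$ consist of all the others.

By Cramer's rule, each member of $q''$ is the sum of an affine function of $\ell$ and a combination of the weight-one members of $q'$, with coefficients in $[-1,1]$. This proves (a). It also shows that on the graph, $q''$ is a bounded linear function of $q'$ plus a constant.

Fix $a$ and $R$, and consider the set of $x$ with
$$y\in[-R,R]^{n-r},\qquad|\tilde q(y)-a|_\infty\le\varepsilon,\qquad|\ell(x)|_\infty\le\varepsilon.$$
The whole tuple $q$ maps this bounded set into a cube of side $O(\varepsilon)$. By (3), its volume is $O(K\varepsilon^m)$. That volume equals $(2\varepsilon)^r$ times the volume of the corresponding set of $y$, which proves (b).

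If $q'_j$ has weight one, then $\tilde q_j(y)=q'_j-\sum_{i\le r}(\partial_{x_i}q'_j)\ell_i$, and the coefficients $\partial_{x_i}q'_j$ are constants. Hence $\mathcal A_1(\tilde q)\subset\mathcal A_1(q)$, which proves (c). ∎

**Proof of Lemma 3.** By Lemma 2(a), $G=h(\ell,q')+O(\eta)$, where $h$ has weighted degree at most $k$. Put $h_0=h(0,\cdot)$. Restricting to $\ell=0$ gives $h_0(\tilde q)=O(\eta)$. Since $\tilde q$ is admissible, (7) gives $h_0=O(K^{2k}\eta)$.

Now differentiate in $x_i$, and then restrict to $\ell=0$:
$$(\partial_{x_i}G)(\psi(y),y)=(\partial_{\ell_i}h)(0,\tilde q)+\sum_j(\partial_jh_0)(\tilde q)\,(\partial_{x_i}q'_j)(\psi(y),y)+O(\eta).$$
The first term belongs to $\mathcal A_{k-1}(\tilde q)$, and the sum is $O(K^{2k}\eta)$. ∎

**Proof of Lemma 4.** We first find a regular point $z$ with $z_1=\dots=z_r=0$.

*Case (i).* Replace $q$ by the tuple $(\ell,q')$ of Lemma 2. This changes neither $\mathcal A_k$ nor $\mathcal N$. Let $y_0$ be a regular point of the admissible tuple $\tilde q$. In the coordinates $(\ell,y)$, the Jacobian of $(\ell,q')$ is block triangular, so $(\psi(y_0),y_0)$ is regular for $(\ell,q')$. The minors have bounded Lipschitz constants on bounded sets, and $\psi(y_0)=o(1/K)$. Hence $z=(0,y_0)$ is regular too.

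*Case (ii).* Write $x_1^k=h(q)+f$ with $f=O(\eta)$. Necessarily $m\ge1$. Put $\omega=dq_1\wedge\dots\wedge dq_m$. Since $d(h\circ q)\wedge\omega=0$,
$$kx_1^{k-1}\,dx_1\wedge\omega=df\wedge\omega=O(\eta).$$
Multiplication by a monomial does not change $\|\cdot\|$. So every $m\times m$ minor of $Dq$ that omits the first column is $O(\eta)$.

Let $J$ be the largest absolute value of an $m\times m$ minor of $Dq$ on $\{x_1=0\}\cap[-1,1]^n$. Put $\rho=\sqrt{\eta+\varepsilon}$. Then $\rho=o(1/K)$, because $\eta=o(K^{-2})$ and $c<1/2$. On $[-1,1]^n$, the $m\times m$ Jacobian minors of
$$\Phi(x)=q(\rho x_1,x_2,\dots,x_n)$$
are $O(\rho J+\rho^2+\eta)$. By Lemma 8, $q$ maps a box of volume $\gtrsim\rho$ into $O((\rho J+\rho^2)\varepsilon^{-m})$ cubes of side $\varepsilon$. By (3), $\rho\lesssim K(\rho J+\rho^2)$. Hence $J\gtrsim1/K$, which gives the required point.

*Conclusion in both cases.* Write $F=h(q)+O(\eta)$, where $h$ has weighted degree at most $k$. All derivatives of $F$ of order less than $k$ vanish at $z$. By Lemma 9, the derivatives of $h$ of order less than $k$ at $q(z)$ are $O(K^{2k}\eta)$.

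Let $h_k$ be the homogeneous part of $h$ of ordinary degree $k$. Taylor expansion at $q(z)$ gives
$$F=h_k\big(q-q(z)\big)+O(K^{2k}\eta).$$
The weighted degree bound forces $h_k$ to involve only members of weight one. So $\partial_v$ annihilates the first term for every $v\in\mathcal N(q)$. ∎

## S.3 Proof of Theorem 2

**Part (b).** By Theorem 1, it suffices to show that $n_k(t+2)\ge A_k(t)+2$ for $k\ge2$ and $t\ge1$. For $k=2$, this reads $2^{t+1}\ge2^t+2$. For $k\ge3$, we have $n_k(3)=4=A_k(1)+2$. Induction on $k$ and $t$, with the monotonicity of $n_{k-1}$, then gives
$$n_k(t+3)\ge n_{k-1}\big(A_k(t)+2\big)\ge A_{k-1}(A_k(t))+2=A_k(t+1)+2.$$

**Part (a), lower bound.** Let $s=\lfloor N/(16c)\rfloor$, and assume $s\ge1$. Put $\delta=K^{-16}$ and $p_t=\sum_{j\le t}\delta^{j-1}x_j^2$. Suppose that $p_s$, on $\mathbb R^s$, has decompositions as in the definition of $M_2(c,N)$ with size less than $s$, along a sequence $\varepsilon\to0$. As in Section 7, we obtain an admissible $q$ with $p_t\in\mathcal A_2(q)+O(\delta^t)$ for $t\le s$, and $x_1$ is captured.

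Suppose that $x_1,\dots,x_t$ are captured and $t<s$. Lemma 4(i), applied to $p_t$, gives $\tau_j=O(K^4\delta^{t-j+1})$ for $j\le t$. With $\psi$ and $\tilde q$ from Lemma 2, we get $p_t(\psi(y))=O(K^8\delta^{t+1})$. Restricting $\delta^{-t}p_{t+1}$ to $\ell=0$ shows that
$$x_{t+1}^2\in\mathcal A_2(\tilde q)+O(K^{-8}).$$
By Lemma 4(ii), $x_{t+1}\in\mathcal A_1(\tilde q)+O(K^{-4})$. By Lemma 2(c), $q$ captures $x_{t+1}$. So all $s$ coordinates are captured, a contradiction.

**Part (a), upper bound.** We use the characteristic function method of Choudhary and Kuchibhotla (2026). Normalize $\|p\|_2=1$ and diagonalize $p$ as in Section 1, with $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Put
$$S_k=\sum_{j\ge k}\big[\lambda_j(Z_j^2-1)+\mu_jZ_j\big],\qquad\Lambda_k^2=\sum_{j\ge k}\lambda_j^2,\qquad\nu_k^2=\sum_{j\ge k}\mu_j^2.$$
The variance of $S_k$ is $\sigma_k^2=2\Lambda_k^2+\nu_k^2$, and its characteristic function satisfies
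$$|\phi_k(t)|=\prod_{j\ge k}(1+4\lambda_j^2t^2)^{-1/4}\exp\Big(-\frac12\sum_{j\ge k}\frac{\mu_j^2t^2}{1+4\lambda_j^2t^2}\Big).$$

The third elementary symmetric function of $(\lambda_j^2)_{j\ge k}$ is at least $\Lambda_{k+2}^6/6$. Also, $|\lambda_j|\le\Lambda_k$ for $j\ge k$. These two facts give, respectively,
$$|\phi_k(t)|\le(1+\Lambda_{k+2}^6t^6)^{-1/4},\qquad|\phi_k(t)|\le e^{-\nu_k^2t^2/4}+e^{-\nu_k^2/(16\Lambda_k^2)}.$$
The last term is read as zero if $\Lambda_k=0$. Esseen's inequality (Petrov, 1995, Lemma 1.16) states that $Q_X(l)\le C_0\,l\int_{-1/l}^{1/l}|\phi_X(t)|\,dt$ with an absolute constant $C_0$.

Let $\theta=\varepsilon^{c/2}$. Call $k$ *good* if $\sigma_k>0$ and either $\Lambda_{k+2}\ge\theta^2\sigma_k$ or $\Lambda_k\le\theta\sigma_k$. For good $k$ and small $\varepsilon$, the first or the second bound gives
$$Q_{S_k}(2\varepsilon\sigma_k)\le C\varepsilon^{1-c},$$
with $C$ depending only on $c$. By independence, $(Z_1,\dots,Z_{k-1},S_k/\sigma_k)$ then gives an exact $(\varepsilon,C\varepsilon^{-c})$-diffuse decomposition of $p$ of size $k$.

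Let $J=\lceil2N/c\rceil$, and suppose that none of $1,3,\dots,2J+1$ is good. If $\sigma_k=0$ for one of these indices, then $p$ is a polynomial in at most $2J$ of the $Z_j$, and we are done. Otherwise, for $k=1,3,\dots,2J-1$,
$$\sigma_{k+2}<\Lambda_{k+2}/\theta<\theta\sigma_k.$$
Hence $\sigma_{2J+1}\le\theta^J\le\varepsilon^N$, and we may discard $S_{2J+1}$ and use $(Z_1,\dots,Z_{2J})$. In every case the size is at most $2J+1\le4N/c+3$. ∎
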